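# The Privacy Cost of Simulating Noisy Gradient Descent in Public

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the converging privacy loss of noisy gradient descent really lie beyond composition? Could the same random model be produced by Gaussian mechanisms whose answers are all *published* and paid for in full? We answer these questions for smooth and strongly convex losses. With unrestricted queries, nothing is lost: the last iterate is *exactly* a post-processing of Gaussian mechanisms whose costs sum to the optimal hidden-state bound. With gradient queries, the opposite holds. No algorithm can reproduce the law of the last iterate exactly for less than the naive composition bound, even in one dimension and at condition number arbitrarily close to one. If total variation error $\delta$ is allowed in dimension $d$, the optimal cost grows linearly in the number of iterations until it reaches $\Theta(\log(d/\delta))$ times the hidden-state bound, and then stays at that order. At high privacy, this lower bound extends to arbitrary noisy sums over the records. It also gives a tight lower bound for log-concave sampling from gradients with large Gaussian noise.

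## 1 Introduction

A private learning algorithm is usually assembled from noisy queries, and its guarantee is the sum of their costs [1]. Such a guarantee covers an adversary who sees every answer. This matters in distributed training, where the server receives each noisy gradient.

Chourasia, Ye and Shokri [8] showed that much less is leaked when only the final model is seen. For smooth and strongly convex losses, their bound on the Rényi privacy loss of noisy gradient descent (GD) converges as the number of iterations $K$ grows, whereas the composition bound is proportional to $K$. This phenomenon is related to amplification by iteration [12] and was developed further in [3, 21]. Bok, Su and Altschuler [5] found the exact worst-case loss. In the other direction, composition is known to be tight when the iterates are visible [18] or the loss is an adversarial non-convex function [4].

All of these works fix the algorithm and vary the analysis or the adversary. They leave open whether a *different* algorithm, with every answer public, could deliver the same model at the same privacy level. We therefore fix the output distribution, and ask for the least composition cost of any Gaussian protocol that produces it.

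We first show that hidden-state privacy **is an instance of composition**. At each step, one can publish the training noise plus a suitable fraction of the updated parameter vector. These releases are Gaussian mechanisms, the last one determines the model, and their costs sum exactly to the optimal bound of [5]. The proof is a short observation about the coupling used in that work.

These queries are nonlinear in the data. Our main result is that **gradient queries cannot replace them**. In simplified form, let $\rho_1$ be the cost of one step of size $\eta$ on a $\lambda$-strongly convex loss. Then the least worst-case cost of simulating $K$ steps to total variation error $\delta$ from noisy gradients is

$$\Theta\Big(\rho_1\min\Big\{K,\ \frac{\log(d/\delta)}{\eta\lambda}\Big\}\Big),$$

while the hidden-state loss is $\Theta(\rho_1\min\{K,1/(\eta\lambda)\})$. When $\log(d/\delta)$ is large compared with $1+\eta\lambda K$, the cost is $(1-o(1))K\rho_1$, so **the composition bound is optimal, including its constant**. The lower bound allows adaptive query points, adaptive noise levels and unlimited computation. At high privacy it also covers all sum queries, the kind supported by secure aggregation. To our knowledge, it is the first separation between hidden-state noisy GD and every algorithm in these classes.

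The same result shows that sampling a $\lambda$-strongly log-concave distribution from gradients with $\mathcal N(0,v\mathbb I_d)$ noise takes $\Omega(v\log(d/\delta)/\lambda)$ queries. Already for $d=1$, this improves the lower bounds for light-tailed gradient noise in [7].

## 2 Preliminaries on differential privacy and noisy GD

Datasets $D,D'\in\mathcal X^n$ are *neighboring* if one is obtained from the other by replacing a record. The sensitivity $\operatorname{sens}(q)$ of a vector-valued query $q$ is the supremum of $\|q(D)-q(D')\|_2$ over such pairs.

**Definition 2.1** (Rényi differential privacy [17]). An algorithm $\mathcal A$ is $(\alpha,\alpha\rho)$-RDP if $R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\rho$ for all neighboring $D,D'$, where $R_\alpha(P\|P')=\frac1{\alpha-1}\log\int(dP/dP')^\alpha\,dP'$.

We use the setting of [8]. The loss $\ell(\cdot\,;\mathbf x)$ is $\lambda$-strongly convex and $\beta$-smooth on $\mathbb R^d$, with $\beta>\lambda>0$. The empirical loss is $\mathcal L_D=\frac1n\sum_{\mathbf x\in D}\ell(\cdot\,;\mathbf x)$, and $\nabla\mathcal L_D(\theta)$ has sensitivity at most $S_g/n$ for every $\theta$. Given a closed convex set $\mathcal C$, a step-size $\eta\le1/\beta$ and a data-independent start $\theta_0\in\mathcal C$, noisy GD iterates

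$$\theta_{k+1}=\Pi_{\mathcal C}\big(\phi_D(\theta_k)+\xi_k\big),\qquad \phi_D(\theta)=\theta-\eta\nabla\mathcal L_D(\theta),\qquad \xi_k\sim\mathcal N(0,\varsigma^2\mathbb I_d),\tag{1}$$

where $\varsigma^2=2\eta\sigma^2$, and outputs $\theta_K$. The map $\phi_D$ is $c$-Lipschitz with $c=1-\eta\lambda$, and its value at each point has sensitivity at most $s_0=\eta S_g/n$. We write

$$\rho_1=\frac{s_0^2}{2\varsigma^2}=\frac{\eta S_g^2}{4\sigma^2n^2},\qquad \rho_*=\rho_1\,\frac{1+c}{1-c}\cdot\frac{1-c^K}{1+c^K}.$$

Composition shows that $\theta_K$ is $(\alpha,\alpha K\rho_1)$-RDP. In fact it is $(\alpha,\alpha\rho_*)$-RDP [5], and a quadratic loss with a fixed start attains this value [8, proof of Theorem 3]. Since $\rho_*/\rho_1=\frac{1+c}{1+c^K}\sum_{j<K}c^j$, we have

$$\tfrac12\rho_1K_0\le\rho_*\le2\rho_1K_0,\qquad\text{where } K_0=\min\{K,1/(\eta\lambda)\}.\tag{2}$$

Our query model is the vector version of the one proposed by Steinke [20] for private selection, in the form used by Leeman and Manurangsi [16].

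**Definition 2.2** (Gaussian protocol). A *Gaussian protocol* runs for a bounded number of rounds. In round $k$, it uses the earlier answers and data-independent coins to choose a query $q_k$ and a variance $v_k>0$, and receives $y_k=q_k(D)+\mathcal N(0,v_k\mathbb I)$. Its output is a function of the *transcript*, which consists of the coins and the answers. Its *cost* is the supremum over transcripts of $\sum_k\operatorname{sens}(q_k)^2/(2v_k)$.

It is a *sum protocol* if each query has the form $\sum_{\mathbf x\in D}\psi_k(\mathbf x)$, for an arbitrary function $\psi_k$. It is a *gradient protocol* if each query is $\nabla\mathcal L_D$ at a point of its choice.

By fully adaptive composition [13], the whole transcript of a protocol of cost $\rho$ is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$.

**Definition 2.3** (Simulation). A protocol *$\delta$-simulates* noisy GD if, on every dataset, its output is within total variation distance $\delta$ of $\theta_K$. The protocol may depend on the loss function and on all parameters. The simulation is *exact* if $\delta=0$.

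## 3 Simulation of noisy gradient descent

### 3.1 Replaying a transcript

The obstacle to viewing noisy GD as a cheap protocol is that $\theta_k$ depends on secret noise, while a query may depend only on the dataset and the transcript. We remove this obstacle by publishing enough to make $\theta_k$ a function of these two.

Fix weights $\gamma_k\in[0,1]$. Given any vectors $y_0,y_1,\dots$, define the *replay* and the queries on every dataset $E$ by

$$\vartheta_0(E)=\theta_0,\qquad \vartheta_{k+1}(E)=\Pi_{\mathcal C}\big((1-\gamma_k)\phi_E(\vartheta_k(E))+y_k\big),\qquad q_k(E)=\gamma_k\phi_E(\vartheta_k(E)).\tag{3}$$

The function $q_k$ is determined by $y_0,\dots,y_{k-1}$. Answering these queries with variance $\varsigma^2$ therefore defines a Gaussian protocol. A random $\theta_0$ is counted among its coins. As Lemma 1 shows, the data holder can implement the protocol with no extra gradient computations.

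> **Algorithm 1: Noisy GD with a public transcript**
>
> 1. For $k=0,\dots,K-1$: draw $\xi_k$, **publish** $y_k=\gamma_k\phi_D(\theta_k)+\xi_k$, and perform the update (1) with the same $\xi_k$.
> 2. Output $\Pi_{\mathcal C}(y_{K-1})$.

In the next lemma we allow any $c,s_0\ge0$, and we allow $\theta_0$ to be a function of the dataset.

**Lemma 1** (Sensitivity of the replay). *Let $\Delta_0,\dots,\Delta_K\ge0$ satisfy $\Delta_0\ge\operatorname{sens}(\theta_0)$, $\Delta_{k+1}\le c\Delta_k+s_0$ and $\Delta_K=0$. Set $1-\gamma_k=\Delta_{k+1}/(c\Delta_k+s_0)$, with $0/0=0$. Then Algorithm 1 implements the protocol (3) and outputs $\theta_K$. For every transcript,*

$$\operatorname{sens}(q_k)\le c\Delta_k+s_0-\Delta_{k+1}.$$

Such sequences $\Delta_k$ are the shift schedules of [12, 3]. Moreover, replaying on $D'$ a transcript generated from $D$ gives precisely the shifted interpolated process of Bok et al. [5]. There it is a proof device attached to a pair of datasets. Our observation is that it depends on $D$ only through the vectors $y_k$, which do not involve $D'$. One public transcript therefore serves all pairs at once.

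### 3.2 Simulation with unrestricted queries

The optimal schedule turns the hidden-state bound into a composition cost.

**Theorem 1** (Exact simulation). *There is a Gaussian protocol of cost at most $\rho_*$ that simulates noisy GD exactly. For a quadratic loss with a fixed start, this cost cannot be reduced.*

The same construction applies without strong convexity. With $m=\lceil\operatorname{diam}(\mathcal C)/s_0\rceil$, the cost below is at most the hidden-state bound of [5] for that setting.

**Corollary 1** (Convex losses). *If the loss is only convex and $\beta$-smooth, and $\mathcal C$ is bounded, then for each integer $1\le m\le K$ there is an exact simulation of cost at most $\rho_1m\big(1+\operatorname{diam}(\mathcal C)/(ms_0)\big)^2$.*

### 3.3 Simulation with gradient queries

Publishing every noisy gradient is an exact simulation of cost at most $K\rho_1$. If some error is allowed, the early gradients can be queried with more noise, because the later steps forget it.

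**Theorem 2** (Simulation by gradients). *For $0<\delta\le1/2$, there is a gradient protocol that $\delta$-simulates noisy GD at cost at most*

$$\rho_1\min\Big\{K,\ \frac{\log(\sqrt d/\delta)+2}{\eta\lambda}\Big\}.$$

## 4 Tightness analysis: a lower bound for gradient and sum protocols

For the quadratic loss used to prove tightness in [8], $\theta_K$ is a multiple of the dataset mean plus Gaussian noise. A single gradient query of cost $\rho_*$ simulates it. One might expect nearly quadratic losses to behave in nearly the same way. We show that an arbitrarily small ripple in the curvature makes Theorem 2 tight.

**Theorem 3** (Lower bound on simulation cost). *For every $\zeta\in(0,1)$ and $\kappa>1$ there is a constant $C=C(\zeta,\kappa)$ with the following property. Let $\beta\ge\kappa\lambda$, $\eta\le1/\beta$, $K\ge1$, $\mathcal C=\mathbb R^d$ and $\theta_0=0$. Let $0<\delta\le1/2$, and suppose that $\Lambda:=\log(d/\delta)\ge C$.*

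*(a) If $n^2\rho_*\ge C(d+\Lambda)$, there is a loss for which every gradient protocol that $\delta$-simulates noisy GD has cost at least*

$$(1-\zeta)\,\rho_1\min\Big\{K,\ \frac{\log(d/\delta)}{C\eta\lambda}\Big\}.$$

*(b) If $n^2\rho_*\ge Cd^2\Lambda$ and $\rho_*\le\Lambda^{-2}$, the same holds for sum protocols.*

For fixed $\delta$, the condition in (a) reads $n\gtrsim\sqrt{d/\rho_*}$, the usual sample size for nontrivial private learning. The conditions in (b) hold for all large $n$ once $\sigma$ is small enough. For exact simulation by gradients, no condition is needed.

**Corollary 2** (Composition is optimal for exact simulation). *Let $\mathcal C=\mathbb R^d$ and $\theta_0=0$. For all $d,n,K,\sigma,S_g$, all $\beta>\lambda$ and all $\eta\le1/\beta$, the least cost of an exact simulation by a gradient protocol has supremum $K\rho_1$ over the losses.*

**The hard loss.** We may assume $\kappa\le2$. Put $r=\frac{\kappa-1}{\kappa+1}\le\frac13$ and $a=\frac{\eta\lambda}{1-r}$. Then $\eta\lambda\le a\le\frac32\eta\lambda$ and $a(1+r)=\kappa\eta\lambda\le1$. Records are vectors with $\|\mathbf x\|_2\le S_g/2$. For a function $b$ with $|b'|\le ra$, let

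$$\ell(\theta;\mathbf x)=\sum_{j=1}^dV(\theta_j)-\langle\theta,\mathbf x\rangle,\qquad\text{where}\quad \frac\eta\varsigma V'(\varsigma t)=at-b(t).\tag{4}$$

Then $\lambda\le V''\le\kappa\lambda$, and the gradient sensitivity is as required. The dataset enters only through $x=\frac{\eta}{n\varsigma}\sum_{\mathbf x\in D}\mathbf x$. This vector has sensitivity $s=\sqrt{2\rho_1}$ and ranges over the ball of radius $ns/2$. Each coordinate of $\theta_k/\varsigma$ follows the recursion

$$X_{k+1}=(1-a)X_k+b(X_k)+x+Z_k,\qquad X_0=0,\qquad Z_k\sim\mathcal N(0,1),\tag{5}$$

where $x$ now denotes the corresponding coordinate.

**A resonance in the last iterate.** A gradient protocol of cost $B\rho_1$ sees $x$ through Gaussian noise of variance at least $1/B$. As in deconvolution [11], this damps a frequency $\Omega$ in $x$ by $e^{-\Omega^2/2B}$.

Noisy GD instead sees $K$ copies $x+Z_k$. A Fourier mode of its output that draws frequency $\omega_j$ from the $j$-th most recent copy has total frequency $\sum\omega_j$ and damping $e^{-\sum\omega_j^2/2}$. This suggests that matching it requires $B\gtrsim(\sum\omega_j)^2/\sum\omega_j^2$. For a quadratic loss $\omega_j=\omega c^j$, and the ratio equals $\rho_*/\rho_1$. A sinusoid $b$ can restore the frequency that the contraction removes. If it keeps $\omega_j\approx\omega$ for $m$ steps, the ratio rises to about $m$.

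The difficulty is to show that these modes do not cancel, uniformly in the step-size. We do so by moving to a complex drift for which all Fourier coefficients are positive, and returning to a real drift by the maximum principle.

**Lemma 2** (Resonance). *Let $0<r\le\frac13$ and $0<\epsilon\le\frac1{100}$, and let $w$ be sufficiently large in terms of $r$ and $\epsilon$ only. Let $0<a\le\frac1{1+r}$, let $1\le m\le K$ be an integer with $m=K$ or $am\ge1$, and put $H=w\max\{1,am\}$. Let $x$ be a symmetric random variable, independent of the noise, with $\mathbb Ee^{itx}\ge e^{-t^2/(2\epsilon m)}$ for all real $t$.*

*Then there are $\omega,\Omega>0$ with $H\le\Omega^2/m\le4H$, and a real sinusoid $b$ with $|b'|\le ra$ and $|b|\le\sqrt a$, such that the recursion (5) satisfies*

$$\big|\mathbb E\,e^{i\omega X_K-i\Omega x}\big|\ \ge\ \exp\Big(-(1+5\epsilon)\frac{\Omega^2}{2m}\Big).$$

To prove Theorem 3, we average this correlation over the $d$ coordinates, in the manner of a tracing attack [10]. Noisy GD passes the resulting test, and no cheaper protocol can.

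## 5 Sampling from the Gibbs distribution

None of our constants depends on the step-size. The results therefore pass to the Gibbs distribution $\pi_D\propto e^{-\mathcal L_D/\sigma^2}$ on $\mathbb R^d$. Its worst-case Rényi privacy loss is $\alpha\rho_\infty$, where $\rho_\infty=S_g^2/(2\lambda\sigma^2n^2)$ [15].

**Corollary 3** (Gibbs sampling). *Let $0<\delta\le1/4$.*

*(a) A Gaussian protocol of cost at most $\rho_\infty$ samples $\pi_D$ to total variation error $\delta$. So does a gradient protocol of cost $O(\rho_\infty\log(d/\delta))$.*

*(b) For every $\kappa>1$ there is $C'$ such that the following holds when $d/\delta\ge C'$. Suppose an algorithm makes at most $N$ calls to the oracle $\theta\mapsto\nabla f(\theta)+\mathcal N(0,v\mathbb I_d)$. Suppose it samples the density proportional to $e^{-f}$ to error $\delta$, for every $\lambda$-strongly convex, $\kappa\lambda$-smooth $f$ with $\|\nabla f(0)\|_2^2\le C'\lambda(d+\log(1/\delta))$. Then*

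$$N\ge\frac{v\log(d/\delta)}{C'\lambda}.$$

Leeman and Manurangsi [16] ask how Gaussian queries can perform selection over infinite candidate sets. Part (a) does this for smooth strongly convex scores, with no loss in privacy.

Part (b) is tight for large $v$. Indeed, a query of variance $v_k$ in Theorem 2 can be answered from $\lceil v/v_k\rceil$ oracle calls. This gives $O(v\log(d/\delta)/\lambda)$ calls, plus a number that does not depend on $v$.

For comparison, consider one dimension and worst-case sub-Gaussian noise with variance proxy $v$. Chen et al. [7] prove a lower bound of order $\sqrt{(v/\lambda)\log(v/(\lambda\delta))}$, and note that the argument of Chatterji et al. [6] gives order $v/\lambda$. Part (b) gives order $(v/\lambda)\log(1/\delta)$, even when the noise is exactly Gaussian.

## 6 Conclusions

The two standard privacy bounds for noisy GD are both exact simulation costs. The converging bound is the cost with unrestricted Gaussian queries, and the linear bound is the cost with gradient queries. Table 1 summarizes the results.

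**Table 1:** Least cost of simulating noisy GD, in the worst case over smooth strongly convex losses.

| Queries | Error | Cost | Conditions |
|---|---|---|---|
| Unrestricted | $0$ | $\rho_*$ | none |
| Gradients | $0$ | $K\rho_1$ | none |
| Gradients | $\delta$ | $\Theta\big(\rho_1\min\{K,\frac{\log(d/\delta)}{\eta\lambda}\}\big)$ | Theorem 3(a) |
| Sums | $\delta$ | $\Theta\big(\rho_1\min\{K,\frac{\log(d/\delta)}{\eta\lambda}\}\big)$ | Theorem 3(b) |

**Future work.** Our lower bounds concern the law of the model and do not imply a gap in excess risk. We have not optimized the constant $C$, which is large. We do not know the cost of sum protocols when $\rho_*$ is of constant order, or when the budget is only required to hold in expectation. It is also open whether the guarantee of [8] under a log-Sobolev inequality, which needs no contraction, can be realized by a Gaussian protocol.

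## References

[1] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[2] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

[3] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

[4] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

[5] J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

[6] N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.

[7] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[8] R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

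[9] A. Durmus and É. Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Annals of Applied Probability*, 2017.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[11] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

[12] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[13] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[14] C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

[15] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[16] E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.

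[17] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[18] M. Nasr, S. Song, A. Thakurta, N. Papernot and N. Carlini. Adversary instantiation: Lower bounds for differentially private machine learning. *IEEE S&P*, 2021.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[21] J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.

# Appendix

## A Proofs for Section 3: Simulation of noisy gradient descent

**Proof of Lemma 1.** Fix a transcript and neighboring $D,D'$. We show by induction that $\|\vartheta_k(D)-\vartheta_k(D')\|_2\le\Delta_k$. This holds for $k=0$. If it holds for $k$, then

$$\|\phi_D(\vartheta_k(D))-\phi_{D'}(\vartheta_k(D'))\|_2\le c\Delta_k+s_0 .$$

Multiplying by $\gamma_k$ gives the bound on $\operatorname{sens}(q_k)$. Multiplying by $1-\gamma_k$ gives the claim for $k+1$, because $\Pi_{\mathcal C}$ is nonexpansive and both replays use the same $y_k$.

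On the true dataset, $y_k=\gamma_k\phi_D(\vartheta_k(D))+\xi_k$. The replay (3) then reduces to (1), so $\vartheta_k(D)=\theta_k$ for all $k$. Finally, $\Delta_K=0$ gives $\gamma_{K-1}=1$, and hence $\theta_K=\Pi_{\mathcal C}(y_{K-1})$. ∎

**Proof of Theorem 1.** Take

$$\Delta_k=s_0\frac{(1-c^k)(1-c^{K-k})}{(1-c)(1+c^K)},\qquad\text{so that}\qquad c\Delta_k+s_0-\Delta_{k+1}=s_0\frac{(1+c)\,c^{K-1-k}}{1+c^K}\ge0 .$$

By Lemma 1, the cost is at most $\rho_1\frac{(1+c)^2}{(1+c^K)^2}\cdot\frac{1-c^{2K}}{1-c^2}=\rho_*$.

For the converse, take $\ell=\frac\lambda2\|\theta\|_2^2-\langle\theta,\mathbf x\rangle$ with $\|\mathbf x\|_2\le S_g/2$ and $\mathcal C=\mathbb R^d$. On a suitable neighboring pair, the outputs are Gaussians with covariance $\varsigma^2\sum_{j<K}c^{2j}\,\mathbb I_d$ and means $s_0\sum_{j<K}c^j$ apart. Their Rényi divergence is $\alpha\rho_*$, so every exact simulation costs at least $\rho_*$. ∎

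**Proof of Corollary 1.** Here $c=1$. Use $\gamma_k=0$ in the first $K-m$ rounds, at no cost. The function $\vartheta_{K-m}$ takes values in $\mathcal C$, so its sensitivity is at most $\operatorname{diam}(\mathcal C)$. Apply Lemma 1 to the last $m$ rounds with $\Delta_{K-j}=j\operatorname{diam}(\mathcal C)/m$. Each of these queries has sensitivity at most $s_0+\operatorname{diam}(\mathcal C)/m$. ∎

**Proof of Theorem 2.** Cost $K\rho_1$ is always achievable. Put $m=\lceil\frac12+\frac{\log(\sqrt d/\delta)}{\eta\lambda}\rceil$. Then

$$m+\frac c{1-c}\le\frac{\log(\sqrt d/\delta)+2}{\eta\lambda}\qquad\text{and}\qquad c^{2m-1}\le\frac{\delta^2}{d},$$

so we may assume $K>m$.

Run noisy GD with public noisy gradients, but in step $K-m-j$, for $1\le j\le K-m$, multiply the noise variance by $c^{-j}$. That step costs at most $c^j\rho_1$, so the total cost is at most $(m+\frac c{1-c})\rho_1$. Call the iterates $\tilde\theta_k$.

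Couple them with (1) by writing each inflated noise vector as $\xi_k$ plus an independent Gaussian. In step $K-m-j$, the mean squared distance is multiplied by at most $c^2$ and then increases by at most $d\varsigma^2(c^{-j}-1)$. Therefore

$$\mathbb E\|\tilde\theta_{K-m}-\theta_{K-m}\|_2^2\le d\varsigma^2\sum_{j\ge1}c^{2(j-1)}(c^{-j}-1)=\frac{d\varsigma^2}{c(1-c^2)}.$$

Next, the outputs of two runs of $m$ steps on the same dataset, started at distance $\Delta$, have KL divergence at most

$$\frac{\Delta^2}{2\varsigma^2}\cdot\frac{c^{2m}(1-c^2)}{1-c^{2m}}.$$

Bounds of this type are known [2]. This one follows from Lemma 1 with $s_0=0$ and $\Delta_k=\Delta c^k\frac{1-c^{2(m-k)}}{1-c^{2m}}$, on letting $\alpha\downarrow1$. By joint convexity of KL divergence,

$$\mathrm{KL}(\tilde\theta_K\|\theta_K)\le\frac{d\,c^{2m-1}}{2(1-c^{2m})}\le\frac23\delta^2 .$$

Pinsker's inequality finishes the proof. ∎

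## B Proofs for Section 4: Tightness analysis

### B.1 Proof of Lemma 2

Set $\tau=\max\{1,am\}$, so that $H=w\tau$, and

$$M=\epsilon^{-2},\qquad \omega=\sqrt{H/m},\qquad \nu=\omega/M,\qquad U=\frac{ra}{2\nu},\qquad z=\epsilon U .$$

Since $\omega^2\ge wa$, we have $U^2\le aM^2/(36w)$. Consider the drifts

$$b_u(t)=z\sin\nu t+u\cos\nu t .$$

For real $u\in[-U,U]$ and $w\ge M^2$, they satisfy $|b_u'|\le ra$ and $|b_u|\le2U\le\sqrt a$. We show that one of them works. Define

$$\bar\omega_j=\omega(1-a)^{\max\{0,\,j-m+1\}},\qquad \Omega=\sum_{j=0}^{K-1}\bar\omega_j,\qquad A=\frac{\Omega^2}{2m}.$$

Because $m=K$ or $1/a\le m$, we have $m\omega\le\Omega\le2m\omega$. Hence $H/2\le A\le2H$, which is the stated range for $\Omega$.

**Step 1: Truncation.** Let $L=\min\{K,\lceil6H/a\rceil\}$, so that $L\ge m$. Let $\tilde X$ follow (5) with the same noise, using drift $b_u$ in the last $L$ steps and drift $0$ before. Put

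$$G(u)=\mathbb E\,e^{i\omega\tilde X_K-i\Omega x}.$$

Let $u\in[-U,U]$. Up to time $K-L$ we have $|X_k-\tilde X_k|\le2U/a$. Each later step multiplies this distance by at most $1-2a/3$, since $t\mapsto(1-a)t+b_u(t)$ has derivative in $[0,1-2a/3]$. If $L=K$, the two chains coincide. As $2U\omega/a=rM$, in both cases

$$\big|\mathbb E\,e^{i\omega X_K-i\Omega x}-G(u)\big|\le Me^{-4H}\le Me^{-2A}.\tag{6}$$

**Step 2: Complex drifts.** Write $G(u)$ as an integral over paths against the product of the transition densities

$$\varphi\big(t_{k+1}-(1-a)t_k-b(t_k)-x\big),$$

where $\varphi$ is the standard normal density and $b$ is $b_u$ or $0$. This formula defines an entire function of $u$, by dominated convergence, since $b_u$ is bounded on $\mathbb R$ locally uniformly in $u$. For real $t,t'$ we have $|\varphi(t+it')|=\varphi(t)e^{t'^2/2}$. Using $L\le7w\tau/a$, we obtain

$$|G(u)|\le e^{LU^2/2}\le e^{M^2\tau}\qquad\text{for complex }|u|\le U.\tag{7}$$

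**Step 3: A positive expansion.** At $u=-iz$, the drift is $b(t)=-ize^{i\nu t}$. For $\xi>0$, one transition acts on $e^{i\xi t}$ as follows:

$$\int e^{i\xi t'}\varphi\big(t'-(1-a)t-b(t)-x\big)\,dt'=e^{i\xi x-\xi^2/2}\sum_{N\ge0}\frac{(z\xi)^N}{N!}\,e^{i((1-a)\xi+N\nu)t}.$$

The moduli of the coefficients sum to $e^{z\xi-\xi^2/2}\le e^{z^2/2}$. We may therefore iterate this identity backwards from time $K$, with absolute convergence.

Let $\omega_0=\omega$ and $\omega_{j+1}=(1-a)\omega_j+\nu N_j$, where $N_j=0$ for $j\ge L$. Let $\hat\pi$ be the characteristic function of $x$. Since $\tilde X_0=0$,

$$G(-iz)=\sum_{N_0,\dots,N_{L-1}\ge0}\ \prod_{j<L}\frac{(z\omega_j)^{N_j}}{N_j!}\cdot\exp\Big(-\frac12\sum_{j<K}\omega_j^2\Big)\,\hat\pi\Big(\sum_{j<K}\omega_j-\Omega\Big).$$

Every term is positive.

**Step 4: A lower bound on the expansion.** Keep only the terms with $N_j=0$ for $j\ge m-1$. Write their sum as an expectation over independent Poisson variables $N_0,\dots,N_{m-2}$ of mean $\mu=aM$. Since $\nu\mu=a\omega$, we have $\mathbb E\omega_j=\bar\omega_j$.

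Drop the resulting factor $e^{(m-1)\mu}\ge1$, use the hypothesis on $\hat\pi$, and apply Jensen's inequality. As $N_j$ is independent of $\omega_j$,

$$\log G(-iz)\ge\mu\sum_{j\le m-2}\mathbb E\log\frac{z\omega_j}\mu-\frac12\sum_{j<K}\big(\bar\omega_j^2+\operatorname{Var}\omega_j\big)-\frac{\operatorname{Var}\big(\sum_{j<K}\omega_j\big)}{2\epsilon m}.$$

We bound these terms in turn.

1. We have $\sum_j\bar\omega_j^2\le\omega\Omega\le2A$.
2. We have $\sum_j\operatorname{Var}\omega_j\le m\mu\nu^2\sum_{l\ge0}(1-a)^{2l}\le m\mu\nu^2/a=\epsilon^2H$.
3. Each $N_j$ enters $\sum_{l<K}\omega_l$ with coefficient at most $\nu\min\{K,1/a\}$, and $\min\{K,1/a\}^2\le m/a$. Hence $\operatorname{Var}(\sum_j\omega_j)\le m^2\mu\nu^2/a=m\epsilon^2H$.
4. Let $Y_j$ be the number of consecutive zeros at the end of $N_0,\dots,N_{j-1}$. Then $\omega_j\ge\nu(1-a)^{Y_j}$ and $\mathbb EY_j\le1/(e^\mu-1)\le1/\mu$. Also $-\log(1-a)\le a/(1-a)\le2a/r$ and $z\nu/\mu=\epsilon r/(2M)$. Therefore $\mathbb E\log(z\omega_j/\mu)\ge\log\frac{\epsilon r}{2M}-\frac2{rM}$. Since $m\mu\le M\tau$, the first term is at least $-C_1\tau$, where $C_1$ depends only on $r$ and $\epsilon$.

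Together with $H\le2A$, these bounds give

$$\log G(-iz)\ge-(1+\epsilon+\epsilon^2)A-C_1\tau.\tag{8}$$

**Step 5: Return to a real drift.** We use the two-constants theorem [19, §4.3]. Suppose a function is holomorphic near a closed half-disc, with modulus at most $F$ on the diameter and at most $F'$ on the arc. Then its modulus at an interior point is at most $F^{1-h}F'^{\,h}$, where $h$ is the harmonic measure of the arc from that point.

For the lower half-disc of radius $U$ and the point $-i\epsilon U$, we have $h=\frac4\pi\arctan\epsilon\le1.3\epsilon$. Let $F=\max_{u\in[-U,U]}|G(u)|$. Then (7) and (8) yield

$$\log F\ge-(1+3\epsilon)A-2(C_1+M^2)\tau .$$

Since $\tau\le2A/w$, this gives $F\ge e^{-(1+4\epsilon)A}$ for large $w$. Take $b=b_u$ at a maximizing $u$. By (6), and because $A\ge w/2$, for large $w$ we conclude that

$$\big|\mathbb E\,e^{i\omega X_K-i\Omega x}\big|\ge e^{-(1+4\epsilon)A}-Me^{-2A}\ge e^{-(1+5\epsilon)A}.\qquad∎$$

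### B.2 Discrete Gaussians

For sum protocols, $x$ will range over a lattice. Poisson summation shows that a Gaussian sum over a shifted one-dimensional lattice is largest when the shift is zero. Let $x$ have mass proportional to $e^{-px^2/2}$ on $s\mathbb Z$. Then

$$\mathbb Ee^{tx}\le e^{t^2/2p}\qquad\text{and}\qquad\mathbb Ee^{itx}\ge e^{-t^2/2p}.\tag{9}$$

The first bound follows by completing the square. For the second, Poisson summation writes $\mathbb Ee^{itx}$ as $e^{-t^2/2p}$ times a weighted average of $\cosh(tk/p)$ over $k\in\frac{2\pi}s\mathbb Z$.

The next lemma is a smoothing estimate of the kind used in lattice cryptography [14].

**Lemma 3.** *Let $Q\succ0$ have diagonal entries at most $m$, and put $\Sigma=Q^{-1}$. Let $\chi$ be the characteristic function of the distribution on $s\mathbb Z^d$ proportional to $\exp(-\frac12(x-x_0)^\top Q(x-x_0))$, where $x_0\in\mathbb R^d$. Suppose $\Lambda\ge\max\{1,\log d\}$ and $s^2m\le1/\Lambda$. Then*

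$$|\chi(t)|\le2e^{-t^\top\Sigma t/2}\qquad\text{whenever } t^\top\Sigma t\le\Lambda.$$

*Proof.* Write $\|t\|_\Sigma^2=t^\top\Sigma t$, and let $\Theta=\sum e^{-\|k\|_\Sigma^2/4}$, summed over nonzero $k\in\frac{2\pi}s\mathbb Z^d$. Poisson summation and the inequality $\|t+k\|_\Sigma^2\ge\frac12\|k\|_\Sigma^2-\|t\|_\Sigma^2$ give, when $\Theta<1$,

$$|\chi(t)|\le\frac{\sum_ke^{-\|t+k\|_\Sigma^2/2}}{1-\Theta}\le e^{-\|t\|_\Sigma^2/2}\,\frac{1+e^\Lambda\Theta}{1-\Theta}.$$

The Cholesky factorization gives $\|k\|_\Sigma^2=\sum_j\mathsf v_j(k_j+\sum_{l>j}\Gamma_{lj}k_l)^2$ for some coefficients $\Gamma_{lj}$. Here $\mathsf v_j$ is the variance of coordinate $j$ of $\mathcal N(0,\Sigma)$ given the earlier coordinates, so $\mathsf v_j\ge1/Q_{jj}\ge1/m$. Sum over $k_1,k_2,\dots$ in this order, removing the shift each time. This yields

$$1+\Theta\le\Big(\sum_{l\in\mathbb Z}e^{-\pi^2l^2/(s^2m)}\Big)^d\le\big(1+3e^{-\pi^2\Lambda}\big)^d\le1+6e^{-8\Lambda}.$$

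Thus $e^\Lambda\Theta\le1/3$, and the claim follows. ∎

### B.3 Proof of Theorem 3

**Parameters.** Let $\epsilon=\min\{\zeta/8,1/100\}$. Fix $w$ as in Lemma 2, large enough that also $e^{-\epsilon w/2}\le1/100$. We take $C$ large in terms of $\epsilon$ and $w$. Put

$$m=\min\Big\{K,\Big\lceil\frac\Lambda{C\eta\lambda}\Big\rceil\Big\},\qquad p=\epsilon m .$$

Since $\Lambda\ge C$, either $m=K$ or $am\ge1$. Moreover, $\max\{1,am\}\le3\Lambda/C$ and $K_0\le m\le2\Lambda K_0/C$. By (2) and $s^2=2\rho_1$, for large $C$ we have

$$H\le\frac{\epsilon\Lambda}8,\qquad \rho_*\le s^2m\le\frac{8\Lambda\rho_*}C .\tag{10}$$

In case (b), it follows that $s^2m\le1/\Lambda$.

**Random datasets.** In case (a), draw $x\sim\mathcal N(0,\mathbb I_d/p)$. Call $x$ *feasible* if $\|x\|_2\le ns/2$, and realize it by $n$ equal records. By (10), $p(ns/2)^2\ge\epsilon n^2\rho_*/4\ge2d+3\Lambda$. The chi-squared tail bound shows that $x$ is infeasible with probability at most $e^{-\Lambda}$.

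In case (b), draw the coordinates of $x$ independently from the discrete Gaussian in (9). Let $n_0=\lfloor n/(2d)\rfloor$. The hypotheses give $n\ge2d$, so $n_0\ge n/(4d)$. Call $x$ feasible if $\|x\|_\infty\le sn_0$. Realize it by $n_0\pm x_j/s$ copies of $\pm\frac{S_g}2e_j$ for each $j$, padded with zero records. By (9) and (10), $x$ is infeasible with probability at most

$$2d\exp\Big(-\frac{\epsilon n^2\rho_*}{32d^2}\Big)\le e^{-\Lambda}.$$

In both cases Lemma 2 applies to each coordinate of $x$. It supplies $\omega$, $\Omega$ and $b$, and hence the loss (4). With $A=\Omega^2/(2m)\in[H/2,2H]$, put

$$g=e^{-(1+5\epsilon)A},\qquad g_0=e^{-(1+6\epsilon)A}.$$

Then $g\ge e^{-\Lambda/8}$ by (10), and $g_0\le g/100$.

**The posterior of a cheap protocol.** Suppose that a protocol of the relevant class $\delta$-simulates noisy GD at cost at most $(1-8\epsilon)m\rho_1$. We derive a contradiction.

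On the datasets above, every query has the form $P_kx$ plus a constant vector. A change of $x$ by $se_j$ can be realized by replacing one record, so $s\|P_ke_j\|_2\le\operatorname{sens}(q_k)$. Use these affine formulas, and the recursion (5), to run both algorithms on infeasible $x$ as well. The two joint laws of $x$ and the output are then within total variation distance $\delta+e^{-\Lambda}$.

The matrices $P_k$ and the variances $v_k$ are determined by the transcript. The likelihood of a transcript under $x$, relative to $x=0$, therefore has the form

$$\exp\big(\langle W,x\rangle-\tfrac12x^\top Jx\big),\qquad J=\sum_k\frac{P_k^\top P_k}{v_k},\tag{11}$$

where $W$ and $J$ are functions of the transcript. The cost bound gives $J_{jj}\le(1-8\epsilon)m$.

The posterior of $x$ is thus a Gaussian in case (a), and a discrete Gaussian in case (b), with precision matrix $Q=p\mathbb I_d+J$. Its diagonal entries are at most $(1-7\epsilon)m$. For $\Sigma=Q^{-1}$,

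$$\Sigma_{jj}\ge\frac1{Q_{jj}}\ge\frac{1+7\epsilon}m,\qquad \sum_l\Sigma_{jl}^2\le\|\Sigma\|_{\rm op}^2\le\frac1{(\epsilon m)^2}.$$

Call a pair $(j,l)$ *bad* if $|\Sigma_{jl}|>\epsilon/m$. There are at most $\epsilon^{-4}d$ bad pairs, including the diagonal ones.

Let $\chi$ be the posterior characteristic function. If $\|t\|_2^2\le2\Omega^2$, then $t^\top\Sigma t\le8H/\epsilon\le\Lambda$. Hence $|\chi(t)|\le2e^{-t^\top\Sigma t/2}$, directly in case (a) and by Lemma 3 in case (b). For every transcript, we obtain

$$|\chi(\Omega e_1)|\le2g_0,\qquad |\chi(\Omega(e_j-e_l))|\le2g_0^2\quad\text{if $(j,l)$ is not bad.}\tag{12}$$

**The test.** For an output $\theta$, define

$$T_j=e^{i\omega\theta_j/\varsigma-i\Omega x_j},\qquad T=\frac1d\sum_{j=1}^dT_j .$$

Under noisy GD, the $T_j$ are independent and identically distributed, and $|\mathbb ET_1|\ge g$ by Lemma 2. Under the protocol, $\theta$ is a function of the transcript. Conditioning on the transcript and using (12) gives

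$$|\mathbb ET_1|\le2g_0,\qquad \mathbb E|T|^2\le\frac{\epsilon^{-4}}d+2g_0^2.\tag{13}$$

Since $d/\delta=e^\Lambda$, at least one of the following cases holds.

1. *$\delta\le e^{-\Lambda/2}$.* Comparing the two values of $\mathbb ET_1$ gives $g\le2g_0+4e^{-\Lambda/2}$. For large $C$, this contradicts $g_0\le g/100$ and $g\ge e^{-\Lambda/8}$.
2. *$d\ge e^{\Lambda/2}$.* Then $dg^2\ge e^{\Lambda/4}$. By Chebyshev's inequality, the event $|T|>g/2$ has probability at least $1-4/(dg^2)$ under noisy GD. By (13), it has probability at most $4\epsilon^{-4}/(dg^2)+8g_0^2/g^2$ under the protocol. For large $C$ these probabilities differ by more than $0.9$, which exceeds $\delta+e^{-\Lambda}$.

Every simulation therefore costs more than $(1-8\epsilon)m\rho_1$, which proves the theorem. ∎

### B.4 Proof of Corollary 2

Publishing all noisy gradients gives the upper bound.

For the lower bound, fix $\epsilon\le1/100$ and take $\kappa=\min\{2,\beta/\lambda\}$ and $m=K$. Use the Gaussian prior of case (a), with $w$, the loss, $g$ and $g_0$ defined as above. Suppose a gradient protocol simulates noisy GD exactly at cost at most $(1-8\epsilon)K\rho_1$.

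For any gradient protocol of finite cost, the matrix $J$ in (11) is bounded. The likelihood ratio has mean one under $x=0$, so $W$ has all exponential moments under $x=0$. Hence $x\mapsto\mathbb E[e^{i\omega\theta_1/\varsigma}\mid x]$ is real-analytic on $\mathbb R^d$, where $\theta_1$ is the first coordinate of the output.

This applies both to the simulating protocol and to noisy GD, which is itself a gradient protocol. The two analytic functions agree on the ball of radius $ns/2$, so they agree everywhere. Thus $\mathbb ET_1$ is the same for both algorithms.

For noisy GD its modulus is at least $g$. For the protocol, the Gaussian posterior has $\Sigma_{11}\ge(1+7\epsilon)/m$, so the modulus is at most $g_0<g$. This is a contradiction, and letting $\epsilon\to0$ completes the proof. ∎

## C Proofs for Section 5: Sampling from the Gibbs distribution

We use the following consequence of the total variation bounds of Durmus and Moulines [9]. Fix $d,\lambda,\beta,\sigma$, an error level, and a bound on $\|\nabla f(0)\|_2$. Then there is a step-size $\eta\le1/\beta$ such that, for all large $K$, unconstrained noisy GD started at $0$ is within that error of the density proportional to $e^{-f/\sigma^2}$. This holds uniformly over $\lambda$-strongly convex, $\beta$-smooth objectives $f$ that obey the bound.

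**Proof of Corollary 3.** (a) Finite sensitivity bounds $\|\nabla\mathcal L_D(0)\|_2$ uniformly in $D$. Choose $\eta$ and $K$ for error $\delta/2$. Apply Theorem 1, or Theorem 2 with error $\delta/2$, and note that $\rho_*\le2\rho_1/(\eta\lambda)=\rho_\infty$.

(b) Let $C=C(1/2,\kappa)\ge1$ be the constant of Theorem 3. Put $\Lambda=\log(d/(2\delta))$, which is at least $C$ when $C'$ is large. Take

$$\sigma=1,\qquad n=1,\qquad \beta=\kappa\lambda,\qquad S_g^2=8C\lambda(d+\Lambda).$$

Since $|b|\le\sqrt a$, the losses in the proof of Theorem 3 satisfy $\|\nabla\mathcal L_D(0)\|_2\le S_g/2+\sqrt{3\lambda d}$, whatever the values of $\eta$ and $K$. They therefore lie in the stated class when $C'$ is large.

Choose $\eta$ and $K\ge\Lambda/(\eta\lambda)$ so that noisy GD is within $\delta$ of its target throughout this class. By (2), $n^2\rho_*\ge S_g^2/(8\lambda)=C(d+\Lambda)$. The sampler is then a gradient protocol of cost at most $NS_g^2/(2v)$ that $2\delta$-simulates noisy GD. Theorem 3(a) gives

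$$\frac{NS_g^2}{2v}\ \ge\ \frac12\cdot\frac{\eta S_g^2}4\cdot\frac\Lambda{C\eta\lambda}.$$

Hence $N\ge v\Lambda/(4C\lambda)$. Since $\Lambda\ge\frac12\log(d/\delta)$, the claim follows. ∎
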